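# THE FIXED CHARGE PROBLEM WITH FOUR EXCLUDED MINORS

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Hirsch and Dantzig reduced the fixed charge problem to linear programming when the charges are equal and the constraints are non-degenerate. We show that, for non-negative charges, both assumptions can be dropped if the matroid of the constraint matrix excludes as minors four explicit matroids of a fixed order $t$. The resulting linear program has polynomial size, of a degree depending on $t$. For minor-closed classes of matroids the condition is also necessary. Where it fails, no linear formulation of polynomial size serves for all costs, and dropping either assumption alone makes the problem NP-hard.

### STATEMENT OF PROBLEM

Let $P=(P_1,\dots,P_n)$ be a real $m\times n$ matrix of rank $m<n$, and let $X$ be the set of solutions of

$$\sum_{j=1}^n x_jP_j=Q,\qquad x_j\ge 0. \tag{1}$$

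Put $\delta(0)=0$ and $\delta(u)=1$ for $u>0$. The fixed charge problem asks for the minimum over $X$ of

$$\phi(x)=\sum_{j=1}^n\,[a_jx_j+\beta_j\delta(x_j)],\qquad \beta_j\ge0. \tag{2}$$

Hirsch and Dantzig [Ref. 1] proved that a finite infimum is attained at an extreme point. They also showed that linear programming finds such a point if the charges are equal and $Q$ is not a combination of fewer than $m$ columns (non-degeneracy). We ask which matrices permit a reduction to linear programming for *every* $Q$ and *all* costs (2).

Exact polynomial methods are known for lot sizing [Ref. 2, 3], for planar networks with supplies and demands on a bounded number of faces [Ref. 4], and for certain grids [Ref. 5]. On the other hand, even the transportation problem with equal charges is hard to approximate closely [Ref. 6]. These results concern networks. Here $P$ is a general matrix, and the answer is given in terms of its column matroid [Ref. 7]. For $t\ge2$, and unit vectors $e_0,\dots,e_t$, consider four matroids.

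- $M_t^1$ has the columns $e_i$ and $e_0+e_i$, $1\le i\le t$. It is the cycle matroid of $K_{2,t}$ and describes transportation to two destinations.
- $M_t^2$ has the columns $e_{i-1}-e_i$ and $e_{i-1}-v_ie_i$, $1\le i\le t$, where $v_i\ne0,1$. It does not depend on the $v_i$, and describes $t$ stages of production with two possible yields at each.
- $M_t^3$ is the cycle matroid of the graph with $t+1$ layers of two nodes, each node being joined to both nodes of the next layer.
- $M_t^4=U_{t,2t}$ consists of $2t$ vectors in general position in $t$-space.

Each is a minor of the next member of its family. Call $P$ *$t$-free* if its column matroid has none of these four as a minor. Every matrix is $t$-free for some $t$, and a fixed $t$ allows both $m$ and $n-m$ to be arbitrarily large. We shall see that, for minor-closed classes, these four families are the only obstacles.

### REDUCTION TO LINEAR PROGRAMMING

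**Theorem 1:** For each $t$ there is a constant $c$ with the following property. If $P$ is $t$-free and $Q$ is arbitrary, there is a polytope $Y=\{y\ge0:Ay=d\}$, with at most $n^c$ variables and equations and with coefficients $0,\pm1$, whose extreme points correspond one-to-one to the feasible bases of (1). Under this correspondence $x_j$ and $\delta(x_j)$ are linear functions $\xi_j(y)$ and $\eta_j(y)$. Whenever $\inf_X\phi$ is finite, every optimal extreme point of

$$\min_{y\in Y}\ \sum_j\,[a_j\xi_j(y)+\beta_j\eta_j(y)] \tag{3}$$

gives an extreme point of $X$ minimizing $\phi$. For fixed $t$ and rational data, (3) can be constructed and solved in polynomial time.

For a matroid on $E$ with rank function $r$, put $\lambda(S)=r(S)+r(E-S)-r(E)$. Take a rooted binary tree with leaf set $E$, and let $E_v$ be the set of leaves below $v$. The width of the tree is $\max_v\lambda(E_v)$, and the least possible width is the *branch-width*. The main work lies in Theorem 2 of the next section: a $t$-free matrix has bounded branch-width, and its columns span only polynomially many hyperplanes. The use of partial sums along such a tree follows [Ref. 8, 9], and the passage from a recursion to a linear program follows [Ref. 10].

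**Proof:** Let $H$ be the number of hyperplanes spanned by columns. To list them, begin with a basis and add columns one at a time. Each new hyperplane is spanned by the new column and the intersection of two old hyperplanes. We test these candidates and record each hyperplane by the columns on it. For fixed $k$, the algorithm of [Ref. 11] finds in polynomial time a tree of width at most $3k+1$ when the branch-width is at most $k$. We may thus fix a tree of bounded width $w$.

For a basis $B$ and a node $v$, let $F$ and $F'$ be the spans of $B\cap E_v$ and $B-E_v$. Their codimensions in the spans of $E_v$ and $E-E_v$ add up to $\lambda(E_v)\le w$. Now $F$ is the intersection of the hyperplanes $\operatorname{span}(B-j)$, $j\in B-E_v$. Hence at most $w$ of these cut $F$ out of $\operatorname{span}E_v$, and similarly for $F'$.

List all complementary pairs $(F,F')$ obtained by cutting these two spans with at most $w$ of the $H$ hyperplanes each. There are at most $(H+1)^{2w}$. For each pair record the *state* $(F,z)$, where $z$ is the component of $Q$ in $F$ along $F'$. At a leaf $j$, either $F=0$ and we put $x_j=0$, or $z=x_jP_j$ determines $x_j$. Discard leaf states with $x_j<0$. The only state at the root is $(\mathbb R^m,Q)$.

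A *labelling* gives every node a state so that the states at a node and its two children satisfy

$$F=F_1\oplus F_2,\qquad z=z_1+z_2. \tag{4}$$

Each feasible basis gives a labelling. Conversely, the leaves with $F\neq0$ form a feasible basis, which determines the labelling.

Introduce a non-negative variable for each state at each node, and one for each triple satisfying (4). Set the root variable equal to 1. At every internal node, require the three marginals of the triple variables to equal the state variables of the node and its children. This defines $Y$. Given $y\in Y$, choose states from the root downwards, taking triples with conditional probabilities proportional to their variables. The incidence vector of the resulting labelling has expectation $y$. So the extreme points of $Y$ are exactly these incidence vectors.

Both $x_j$ and $\delta(x_j)$ are linear in the variables at leaf $j$. Since $\phi$ is minimized at an extreme point of $X$ [Ref. 1], the theorem follows. ∎

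### STRUCTURE THEOREM

**Theorem 2:** For each $t$ there are $w$ and $d$ such that every $t$-free matrix has branch-width at most $w$, and its columns span at most $(n+1)^d$ hyperplanes.

Over a fixed finite field the bound on width follows from the grid theorem of [Ref. 12]. That theorem does not cover real matrices, and we argue directly.

The idea is as follows. The first three excluded matroids arise from chains in which one number is passed from link to link, each link offering two ways to pass it. If long chains are absent, a tableau arranged in weakly coupled layers has a long stretch on which its columns are step functions, up to a space of bounded dimension. We use this once to bound the width. We use it again to show that a few circuits cannot generate many independent dependencies, which limits the number of circuits. We now give the details.

*Spaces.* A *space* is a linear subspace $V\subseteq\mathbb R^E$. The minimal non-empty supports of its vectors are the circuits of a matroid, whose terminology we apply to $V$. To delete $e$, keep the vectors vanishing at $e$ and drop that coordinate. To contract $e$, just drop the coordinate. We also allow coordinates to be rescaled. If $\nu(S)$ is the dimension of the space of vectors supported in $S$, then

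$$\lambda(S)=\nu(E)-\nu(S)-\nu(E-S),\qquad \dim(\text{projection of }V\text{ on }S)=\nu(S)+\lambda(S). \tag{5}$$

Both $\lambda$ and branch-width are invariant under duality and do not increase in minors. The row space of $P$ gives the dual of the column matroid. Its circuits are the complements of the hyperplanes.

Besides Ramsey's theorem, we use four known results.

- **(T)** If $Z_1,Z_2$ are disjoint, some minor on $Z_1\cup Z_2$ has $\lambda(Z_1)$ equal to the minimum of $\lambda(S)$ in the original matroid over $Z_1\subseteq S\subseteq E-Z_2$. [Ref. 13]
- **(G)** In a matroid minor-minimal with branch-width greater than $k\ge2$, if $\lambda(S)=l<k$, then $\min(|S|,|E-S|)\le6^l$. [Ref. 14]
- **(D)** Branch-width is bounded by a function of the size of a largest circuit. [Ref. 15]
- **(S)** If a family of subsets of an $n$-set induces all subsets on no set of more than $d$ elements, it has at most $(n+1)^d$ members. [Ref. 16]

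*Tableaux.* Let $U$ be a set of *points*, and let $\Phi_0$ be a space of functions on $U$ containing the constants. Let $K$ be an indexed family of functions on $U$, called *chords*. The associated *tableau* is the space on $U\cup K$ given by

$$V=\Big\{\Big(f+\sum_{b\in K}c_b\,b,\ (c_b)_{b\in K}\Big):f\in\Phi_0,\ c\in\mathbb R^K\Big\}. \tag{6}$$

If $U$ is a spanning union of circuits in any space, we obtain this form by rescaling a vector with support $U$ to the constant 1. Then $\Phi_0$ consists of the vectors supported in $U$. Chords may be rescaled, and may be changed by members of $\Phi_0$.

*Chains.* A *link* is a space with two distinguished *ends* $p,q$ which lie together in two different circuits. A *chain* is obtained from a direct sum of links by equating coordinate $q$ of each link with coordinate $p$ of the next, and dropping these coordinates. Its matroid is the iterated 2-sum. Put $\tau=3t$. Call a space *admissible* if no minor is a chain of $\tau$ links or has matroid $U_{t,2t}$. All constants below may depend on $t$.

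**Lemma 1:** The row space of a $t$-free matrix is admissible.

**Proof:** Since $U_{t,2t}$ is self-dual, only chains need attention. In a link take distinct circuits $C,C'$ containing $p,q$. Delete everything outside $C\cup C'$ and contract $(C\cap C')-\{p,q\}$. Then contract, one at a time, elements of $C'$ outside the closure of $C$. We obtain a tableau with $U=C$, with $K=C'-\{p,q\}\neq\emptyset$, and with $\Phi_0$ the constants. Arrange that $b(p)=0$ for all chords.

If $b(u)\notin\{0,b(q)\}$ for some $b,u$, there is a minor on $p,q,u,b$ with vectors

$$(\alpha,\ \alpha+c\,b(q),\ \alpha+c\,b(u),\ c).$$

Call this type 1 if $b(q)=0$. Otherwise it is $U_{2,4}$, which we call type 2.

In the remaining case every chord, after rescaling, is the indicator of a set containing $q$. These sets are not nested. For otherwise the vector supported on $C'$ would be constant on the smallest set, belonging to $b$ say. That set would be $\{q\}$, and $\{q,b\}$ would be a dependent proper subset of $C'$. Two incomparable sets give a minor with vectors

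$$(\alpha,\ \alpha+c+c',\ \alpha+c,\ \alpha+c',\ c,\ c').$$

This is $M(K_4)$ with $p,q$ opposite edges, which we call type 3.

Among $3t$ links, $t$ reduce to the same type. Reduce each other link to the single circuit $\{p,q\}$, which merely rescales a coordinate. Contract the two ends of the chain and dualize. For types 1, 2, 3 the result is $M_t^1,M_t^2,M_t^3$, respectively. ∎

Suppose now that the elements of a tableau are divided into ordered *layers*, each containing a point. For an interval $I$ of layers, write $U_I,K_I$ for its points and chords. The layering has *order at most $w$* if, for every $I$, the restrictions to $U_I$ of $\Phi_0$ and of the chords outside $I$ span a space of dimension at most $w$.

Given a space $\Phi$ of functions, a *rail* is a maximal set of points on which every member of $\Phi$ is constant. A *tail* of a linearly ordered rail is a non-empty proper final segment.

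**Lemma 2:** Given $w,\ell$, every admissible tableau with a sufficiently long layering of order at most $w$ has an interval $I$ of at least $\ell$ layers with the following property. There is a space $\Phi\supseteq\Phi_0|_{U_I}$ of functions on $U_I$, of dimension at most $w$, and there are orderings of its rails, such that every chord, restricted to $U_I$, is congruent modulo $\Phi$ to zero or to a multiple of the indicator of a tail.

**Proof:** *Step 1: jumps.* Colour each quadruple $i<j<k<l$ of cuts between layers as follows. Take the span of $\Phi_0$ and the chords not between $i$ and $l$, restrict it to the points between $j$ and $k$, and record its dimension. Ramsey's theorem gives consecutive intervals, called *blocks* $0,1,\dots,N+1$, among whose cuts all quadruples have the same colour $r\le w$. Here $N$ is as large as we please.

Let $\Phi$ be the span of $\Phi_0$ and the chords outside all blocks, restricted to the points of blocks $1,\dots,N$. It has dimension $r$, and

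$$\text{restriction of }\Phi\text{ to any one of the blocks }1,\dots,N\text{ is injective.} \tag{7}$$

A chord in block $j$ agrees with a member of $\Phi$ on blocks $j+2,\dots,N$. Indeed, adjoining all chords up to block $j$ leaves the dimension there equal to $r$. Likewise it agrees with a member of $\Phi$ on blocks $1,\dots,j-2$.

Contract the chords outside all blocks and the points outside blocks $1,\dots,N$. Delete the remaining chords outside blocks $3,\dots,N-2$. This minor is a tableau with $\Phi$ in place of $\Phi_0$. By subtracting members of $\Phi$, arrange that a chord $b$ in block $j$ vanishes up to block $j-2$ and equals some $J_b\in\Phi$ from block $j+2$ on. Call $J_b$ its *jump*.

*Step 2: assembling chains.* Keep some chords and delete the rest. A block is a *gap* if no kept chord lies in it or in an adjacent block. On a gap $g$, the vector with parameters $(f,c)$ agrees with

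$$\sigma_g=f+\sum_{b\text{ before }g}c_bJ_b.$$

Suppose we choose gaps $2\le g_0<\dots<g_\tau\le N$ and non-zero $\psi_0,\dots,\psi_\tau\in\Phi$, and delete points from blocks $1,g_1,\dots,g_\tau$, so that the following hold.

- **(A)** After the deletions in block 1, $\sigma_{g_0}$ ranges over exactly the multiples of $\psi_0$.
- **(B)** A linear combination of $\psi_{i-1}$ and the kept jumps between $g_{i-1}$ and $g_i$ vanishes at the points deleted from $g_i$ exactly when it is a multiple of $\psi_i$.

Define a space $L_i$ on two ends and the elements strictly between $g_{i-1}$ and $g_i$. Its vectors have values $\alpha,\omega$ at the ends, $c_b$ at the chords, and $\alpha\psi_{i-1}(u)+\sum c_b\,b(u)$ at the points $u$, subject to

$$\alpha\psi_{i-1}+\sum c_bJ_b=\omega\psi_i. \tag{8}$$

Retain the elements between the gaps, a point of $g_0$ where $\psi_0\ne0$, and a point of $g_\tau$ where $\psi_\tau\neq0$. Contract all other undeleted elements. By (A) and (B), the result is $L_1,\dots,L_\tau$ joined end to end. Therefore the $L_i$ cannot all be links.

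There are two ways to secure (A). By (7), we can fix a basis $f_1,\dots,f_r$ of $\Phi$ dual to $r$ points of block 1. Deleting $r-1$ of these points, with no chord kept before $g_0$, gives any $f_k$ as $\psi_0$. Deleting all $r$, with one chord $b$ kept before $g_0$, gives $\psi_0=J_b$ whenever this is non-zero.

*Step 3: the jumps have few directions.* Consider a family of chords, at least four blocks apart, with non-zero and pairwise non-parallel jumps. We claim that its size is bounded independently of $N$. Otherwise Ramsey's theorem gives a large subfamily whose jumps span a space $\Psi$ of dimension $e\ge2$, any $e$ of them being independent. Use the first chord to supply $\psi_0$, and put $4e$ chords between successive gaps.

In $g_i$ choose $e$ points whose evaluations are independent on $\Psi$. Let $\psi_i$ be a member of the dual basis not parallel to $\psi_{i-1}$, and delete the other $e-1$ points. Then (B) holds.

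Among any $2e$ of the jumps there are $e-1$ spanning a hyperplane of $\Psi$ that contains neither $\psi_{i-1}$ nor $\psi_i$. They can be chosen successively, since each choice must avoid two proper subspaces, each containing at most $e-1$ jumps. With only these chords, (8) has a one-dimensional solution space, in which $\alpha,\omega$ and some $c_b$ are non-zero. The two halves of the $4e$ chords thus give different circuits through both ends. Every $L_i$ is a link, a contradiction.

Take a maximal family of this kind, and let $\mathcal J$ be its set of jumps. After rescaling, every chord at least four blocks from all its members has its jump in $\mathcal J\cup\{0\}$.

*Step 4: defects.* Within blocks $4,\dots,N-2$, and at least four blocks from that family, choose many *windows* of $\ell+2$ consecutive blocks. Leave at least three blocks between windows. The *interior* of a window consists of its middle $\ell$ blocks. A window is *defective* if, for some $J\in\mathcal J$, it has chords and interior points $u,u'$ of one of these kinds:

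1. a chord $b$ with jump $0$, and $b(u)\ne0$;
2. a chord $b$ with jump $J$, and $J(u)=0\ne b(u)$;
3. a chord with jump $J$, and $u,u'$ on different rails with $J(u),J(u')\ne0$;
4. a chord $b$ with jump $J$, with $J(u)\ne0$ and $b(u)\notin\{0,J(u)\}$;
5. chords $b,b'$ with jump $J$, with $b(u)=J(u)\ne0=b'(u)$ and $b'(u')=J(u')\ne0=b(u')$.

Suppose all windows are defective. Pass to many having the same kind of defect and the same $J$. We apply Step 2 with gaps between the windows. In each case below, the stated vanishing conditions determine a vector up to a factor, so its support is a circuit.

For kinds 1 and 2 put $\theta(f)=f(u)$. For kind 3 put $\theta(f)=J(u')f(u)-J(u)f(u')$. These functionals are non-zero on $\Phi$, because $1\in\Phi$ and, in kind 3, the rails differ. Pass to many windows for which $\theta(f_k)\ne0$ with the same $k$, and take $\psi_0=f_k$.

For kind 1, put every $\psi_i=f_k$ and keep one defective chord $b$ in each $L_i$. The condition $c_b=0$ and the condition of vanishing at $u$ give two circuits through the ends.

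For kinds 2 and 3 we have $\theta(J)=0$, so $f_k$ and $J$ are independent. Delete from $g_i$ a point where $J\ne0$, and let $\psi_i$ be the member of $f_k+\mathbb RJ$ vanishing there. Give $L_i$ three windows, keeping a chord $b$ from the first and a chord $b'$ from the third, both as in the defect. Equation (8) says that $\omega=\alpha$ and determines $c_{b'}$ from $\alpha,c_b$. There is a point $u$ with

$$\psi_{i-1}(u)\ne0,\qquad b(u)\ne0,\qquad b'(u)=0.$$

For kind 2, take the defective point of the first window. For kind 3, one of the two defective points of the second window will do, since $\theta(\psi_{i-1})\ne0$ and $b=J$ there. Again $c_b=0$ and vanishing at $u$ give two circuits through the ends.

For kinds 4 and 5, use a first window to supply $\psi_0=J$, and put every $\psi_i=J$. Give each $L_i$ the defective chords of one window. Setting their coefficients to zero gives one circuit through the ends. For another, take $\alpha=1$. In kind 4, vanishing at $u$ gives $c_b=-J(u)/b(u)$ and $\omega=1+c_b\ne0$. In kind 5, vanishing at $u,u'$ gives $c_b=c_{b'}=\omega=-1$.

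Each case contradicts Step 2, so some window is not defective. Let $I$ be its interior. By Step 1, all chords outside the window agree on $U_I$ with members of $\Phi$. Chords inside with jump zero vanish on $U_I$. Each non-zero jump $J$ occurring in the window is supported, within $U_I$, on one rail. Different jumps have different rails, by (7). The chords with jump $J$ vanish off this rail, take only the values $0$ and $J$ on it, and have nested supports. Order the rail so that these supports are final segments. A chord whose support is the whole rail equals $J\in\Phi$. The restriction of $\Phi$ to $U_I$ is therefore as required. ∎

If $Z$ is a union of circuits, two of its elements belong to the same *series class* when their coordinates are proportional on the vectors supported in $Z$.

**Lemma 3:** There is $k\ge2$ with the following property. In an admissible space let $Z$ be a union of circuits with $\nu(Z)=2$, partitioned into unions $Z_1,Z_2$ of series classes. Then $\lambda(S)<k$ for some $S$ with $Z_1\subseteq S\subseteq E-Z_2$.

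**Proof:** Suppose this fails for a large $k$. Take the minor supplied by (T), and at first perform only its deletions. Extend a basis of $Z$ to a basis of what remains, and contract the added elements. This gives a tableau with $U=Z$ and $\dim\Phi_0=2$. The minor in (T) is $\Phi_0+\operatorname{span}K$.

Subtract members of $\Phi_0$ so that all chords vanish at two points whose evaluations are independent on $\Phi_0$. Then

$$\text{no }t\text{ points and }2t\text{ chords give a matrix with all }t\times t\text{ determinants non-zero.} \tag{9}$$

For otherwise we could delete these $t$ points, the two special points and the other chords, and contract the other points, obtaining $U_{t,2t}$.

Let $K_0$ be a maximal set of chords which is linearly independent both on $Z_1$ and on $Z_2$. Modulo $\operatorname{span}K_0$, every chord vanishes on one side. By (5), $k\le|K_0|+2$. Thus $K_0$ is large.

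We next find a long sequence of chords $b_i\in K_0$ and distinct points $u_i\in Z_1$ such that, for every set $I$ of indices,

$$\operatorname{rank}\,(b_j(u_i))_{i,j\in I}\ge|I|-t. \tag{10}$$

Regard points as functions on $K_0$. Maintain a large pool of chords, and $e$ points having non-zero determinant with every $e$ chords of the pool. Initially $e=0$. Let $\Psi$ be the span of these points.

Remove $e+1$ chords from the pool. By independence, some $u\in Z_1$ agrees on them with no member of $\Psi$. By Ramsey's theorem, shrink the pool until the determinants of order $e+1$ formed with $u$ and the $e$ points are all non-zero or all zero.

- In the first case adjoin $u$ to the $e$ points and start the sequence afresh. By (9), this happens fewer than $t$ times.
- In the second case $u$ agrees on the pool with some $\psi\in\Psi$. Record $u$ and a removed chord $b$ at which $u-\psi\ne0$.

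If $K_0$ is large enough, we obtain a sequence of any prescribed length with the same $\Psi$. Its points are distinct, since earlier ones agree with members of $\Psi$ on the pool. The matrix $((u_i-\psi_i)(b_j))$ is triangular with non-zero diagonal, and $\dim\Psi<t$. This gives (10).

Repeat the argument on $Z_2$ with the chords just selected. We obtain many triples $(b_i,u_i,u_i')$ for which (10) holds on both sides.

Colour increasing $2t$-tuples of indices by which of four determinants vanish. These are formed by the points $u_i$, or the points $u_i'$, of either half and the chords of the other half. On a large homogeneous set all four vanish, by (9). Keep its triples as layers, contracting other points and deleting other chords. This layering has order at most $4t+2$.

Apply Lemma 2. Since $\Phi$ contains the restriction of $\Phi_0$, every rail lies within $Z_1$ or within $Z_2$. So on one of the two sides at least half the chords of $I$ agree with members of $\Phi$. By (10), $\ell/2-t\le4t+2$, which is false for large $\ell$. ∎

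**Lemma 4:** Admissible spaces have bounded branch-width.

**Proof:** Put $L=6^k$, with $k$ as in Lemma 3. If the assertion fails, (G) gives admissible spaces of arbitrarily large branch-width in which

$$\lambda(S)<k\quad\text{implies}\quad\min(|S|,|E-S|)\le L. \tag{11}$$

By (D) it suffices to bound their circuits.

If $Z$ is as in Lemma 3 and $|Z|>3L$, one series class contains all but at most $L$ of its elements. Otherwise the classes could be grouped into two parts of more than $L$ elements each, contrary to Lemma 3 and (11).

Let $C$ be a circuit with $|C|>3L$. Extend a basis of $C$ to a basis of the space by a set $R$, and contract $R$. This gives a tableau with $U=C$ and $\Phi_0$ the constants. For a chord $b$, apply the last paragraph to the union of the circuits in $C\cup R\cup\{b\}$. It follows that $b$ is constant outside at most $L$ points. Subtract that constant.

Suppose the supports of the chords cover at least $L(L+1)\tau$ points. Choose $(L+1)\tau$ chords successively, each with a marked point in its support and outside the earlier supports. Going backwards, select a chord and discard the at most $L$ earlier ones whose marked points lie in its support. We obtain $\tau$ chords and points with $b_i(u_j)\ne0$ exactly when $i=j$. Together with two points outside their supports, they give a chain of $\tau$ links of type 1. This is impossible.

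The supports therefore cover fewer than $L(L+1)\tau$ points. Every vector of the space is constant on the rest of $C$, so each subset of that rest has $\lambda\le1$. By (11) the rest has at most $2L+1$ elements. ∎

From now on let $w$ be the bound of Lemma 4. If $|S|\ge2^T$ in an admissible space, then

$$E\text{ has a division into }T\text{ layers, each meeting }S,\text{ with }\lambda\le2w\text{ on every interval.} \tag{12}$$

To see this, descend a tree of width at most $w$, always entering a child with at least half the remaining elements of $S$. This gives $T$ nested sets $E_v$, beginning with $E$, whose intersections with $S$ are non-empty and strictly decreasing. Use their successive differences and the last set as layers. Submodularity gives the bound on $\lambda$.

**Lemma 5:** There is $s$ such that, in an admissible space, a union $Z$ of $j$ circuits has $\nu(Z)\le s^{j-1}$.

**Proof:** First let $C,C'$ be disjoint circuits, and restrict to their union. Contract, one at a time, elements of either circuit outside the closure of the other. This preserves $\nu(C\cup C')$ and ends with both circuits spanning. We obtain a tableau with $U=C$, $K=C'$, $\Phi_0$ the constants, and $\nu(C\cup C')=|U|+1$. Since $K$ is spanning, the chords and constants span all functions on $U$. Since $K$ is a circuit, the chords satisfy at most one independent linear relation, and we may scale them so that their sum is constant.

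Suppose $|U|$ is large. Take layers from (12) with $S=U$, and put $w'=2w+1$. For a set $A$ of elements, the projection on $A$ has dimension $|K\cap A|$ plus the dimension spanned on $U\cap A$ by the constants and the chords outside $A$. Also $\nu(A)\le|K\cap A|+1$. By (5), that spanned dimension is at most $w'$ whenever $A$ is an interval or its complement.

Apply Lemma 2 with $\ell=5w'+2$, and put $h=|U_I|\ge\ell$. Indicators of distinct tails are independent modulo $\Phi$, because the first point of a tail is separated from its predecessor by that tail alone. At least $h-w'$ tails occur among the chords, since the chords and $\Phi$ span all functions on $U_I$. At most $w'$ occur among chords outside $I$. Each tail that occurs does so at least twice, since the sum of the chords is constant. Hence $|K_I|\ge2(h-2w')$.

On the other hand, the chords of $I$ span a space of dimension at most $h+w'$, so $|K_I|\le h+w'+1$. Thus $h\le5w'+1$, a contradiction. There is therefore a bound $s\ge2$ on $\nu(C\cup C')$ for disjoint circuits in all admissible spaces.

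Now use induction on $j$. Let $Z$ be a union of $j-1$ circuits and let $C\not\subseteq Z$ be a circuit. Restrict to $Z\cup C$. Contract $Z\cap C$, and then, one at a time, elements of $Z$ outside the closure of the circuit $C_0=C-Z$. The dimension of the space is unchanged, and $C_0$ becomes spanning. The remainder $Z_0$ of $Z$ is a union of circuits with $\nu(Z_0)\le s^{j-2}$, and so is covered by at most $s^{j-2}$ circuits $D$. Each satisfies $|D|+1=\nu(C_0\cup D)\le s$. Consequently

$$\nu(Z\cup C)=|Z_0|+1\le s^{j-2}(s-1)+1\le s^{j-1}.\qquad\blacksquare$$

**Proof of Theorem 2:** Lemmas 1 and 4 bound the width. Put $j=2w+1$ and $q=s^{j-1}+1$. Suppose the circuits of the row space induce all subsets on a set $S$ of $2^{qj}$ elements. By (12), there are disjoint sets $E_1,\dots,E_q$ with $\lambda(E_i)\le2w$, each containing distinct elements $u_{i1},\dots,u_{ij}$ of $S$. Choose circuits $C_1,\dots,C_j$ with

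$$C_l\cap S=\{u_{1l},\dots,u_{ql}\},$$

and restrict to their union $Z$. The projection on each $E_i\cap Z$ has dimension at least $2w+1$. By (5), $\nu(E_i\cap Z)\ge1$. Hence $\nu(Z)\ge q$, contrary to Lemma 5. Now (S) bounds the number of circuits, which is the number of hyperplanes. ∎

### NECESSITY OF THE CONDITION

A *linear model* of (1) consists of a polyhedron $Y=\{y\ge0:Ay=d\}$ and linear maps $\xi,\eta$, depending only on $P,Q$, such that (3) has the value $\inf_X\phi$ for all costs (2) for which this is finite.

**Theorem 3:** Let $\mathcal C$ be a minor-closed class of matroids containing, for every $t$, one of $M_t^1,\dots,M_t^4$. Consider all rational systems (1) whose column matroid belongs to $\mathcal C$.

(a) Deciding whether some $x\in X$ has $\phi(x)$ at most a given number is NP-hard when all charges equal 1.

(b) It is also NP-hard for non-degenerate systems in which all charges but one equal 1.

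(c) For infinitely many $n$, there is a feasible system every linear model of which has $2^{\Omega(\sqrt n)}$ variables.

Thus every minor-closed class of real-representable matroids falls either under Theorem 1, with one value of $t$, or under Theorem 3. The first construction below is the familiar one for degeneracy in transportation problems [Ref. 17]. The fourth adapts Khachiyan's use of the moment curve [Ref. 18]. The argument for (c) follows the pattern of [Ref. 19].

**Proof:** The class contains one entire family. We start from the NP-complete exact cover problem [Ref. 20]:

$$\sum_{i\in S_k}z_i=1\quad(k=1,\dots,h),\qquad z\in\{0,1\}^t. \tag{13}$$

We may assume that each $S_k$ is non-empty and that each variable occurs. With $p_k$ the $k$-th prime, put

$$w_i=\sum_{k:\,i\in S_k}(t+1)^k,\quad W=\sum_k(t+1)^k,\quad v_i=\prod_{k:\,i\in S_k}p_k,\quad V=\prod_kp_k.$$

Then (13) is equivalent to $\sum w_iz_i=W$, and also to $\prod v_i^{z_i}=V$. Let $R=3+\sum w_i$. For each family we give a system in which every feasible point has at least $m-1$ positive components, and those with exactly $m-1$ correspond to the solutions of (13).

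*Family 1.* Take $x_i+x_i'=w_i$ and $\sum x_i=W$. Every pair has a positive member. If it has just one, then $x_i=w_iz_i$ with $z_i=\delta(x_i)$.

*Family 2.* Take

$$x_1+x_1'=1,\qquad x_{i+1}+x_{i+1}'=v_ix_i+x_i'\quad(i<t),\qquad v_tx_t+x_t'=V.$$

Again every pair has a positive member. If each has just one, the output is $\prod v_i^{z_i}$ with $z_i=\delta(x_i)$.

*Family 3.* Direct the edges from each layer to the next. Give the nodes $(i,1)$ and $(i,2)$ supplies $R+w_i$ and $R$, for $i\le t$. The sink $(t+1,1)$ demands $tR+W$, and the other sink takes the rest. Omit the redundant equation of that other sink, so that $m=2t+1$.

Every supply node uses an outgoing edge. If each uses just one, exactly $t$ supply nodes drain to the first sink, by the choice of $R$. If both nodes of some layer drained to the same sink, all earlier nodes would too. Considering the last such layer shows that the sinks would then receive different numbers of nodes. So each layer is split between the sinks. Put $z_i=1$ when $(i,1)$ drains to the first. The demand is met exactly when $\sum w_iz_i=W$, and every such $z$ can be routed.

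*Family 4.* For $s=R^i$ and $s=R^i+w_i$, $1\le i\le t$, take the column $(-1)^{t-i}(1,s,\dots,s^t)$. The matroid is $U_{t+1,2t}$, a minor of $M^4_{t+1}$. Put

$$Q=\Big(0,\dots,0,\,1,\,W+\sum_iR^i\Big).$$

Combine the equations using the coefficients of a monic polynomial vanishing on the support. For a support of size less than $t$, a polynomial of degree $t-1$ gives $0=1$. For a support $T$ of size $t$, a polynomial of degree $t$ gives $\sum_{s\in T}s=W+\sum R^i$. Reading this in base $R$, we see that $T$ has one member $R^i+w_iz_i$ for each $i$, with $\sum w_iz_i=W$. Conversely, for such a $T$, Lagrange interpolation shows that the positive numbers $x_s=(-1)^{t-i}/\prod_{s'\in T-s}(s-s')$ solve the system.

Taking $a=0$ and $\beta_j=1$ proves (a).

For (b), adjoin as a column $P_0$ the unit vector of the equation containing $W$ or $V$. The new matroid is a minor of the next member of the same family. A feasible support of size $m-1$ is minimal, hence independent. It forms a basis with $P_0$, since otherwise it would also serve for a slightly changed $W$ or $V$, whereas in each system it determines that number.

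Let $\Delta$ be an integer of polynomial length bounding the absolute values of all subdeterminants of $(P_0,P,Q)$. Put $\epsilon=1/(10\Delta^2)$ and

$$Q'=Q+\sum_{j=0}^n\epsilon^{j+1}P_j.$$

In any basis, each coordinate of $Q'$ is a non-zero polynomial in $\epsilon$ whose non-zero coefficients have absolute values between $1/\Delta$ and $\Delta$. Its lowest term therefore decides its sign. So $Q'$ is non-degenerate, and a basis feasible for $Q'$ is feasible for $Q$, with coordinates differing by at most $1/(9\Delta)$.

Take $a_0=2\Delta$, $\beta_0=0$, and otherwise $a_j=0$, $\beta_j=1$. A solution of (13) gives a basis feasible for $Q'$ with $0<x_0<2\epsilon$, of cost less than $m-\frac12$. Conversely, an extreme point of cost less than $m$ uses $P_0$ with $x_0<1/(2\Delta)$. The corresponding coordinate for $Q$ is less than $1/\Delta$, hence zero. Thus (13) is solvable. This proves (b).

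For (c), use variables $u_i,\bar u_i$ for $i\le k$, and four further variables $z^{11},z^{10},z^{01},z^{00}$ for each pair $i<j$. Impose

$$u_i+\bar u_i=1,\qquad z^{11}+z^{10}+\bar u_i=1,\qquad z^{11}+z^{01}+\bar u_j=1,\qquad z^{11}+z^{10}+z^{01}+z^{00}=1.$$

Every $u\in\{0,1\}^k$ extends to a solution, and in it $z^{11}=u_iu_j$. After each variable insert another that is forced to equal 1. This gives a system (13) with $O(k^2)$ variables.

In all four constructions, each original variable is then a coordinate of $\delta(x)$ at the points with $m-1$ positive components. In Family 3 it is the coordinate of the edge from $(i,1)$ to $(i+1,1)$. Hence the face of

$$\operatorname{conv}\{\delta(x):x\in X\}+\mathbb R^n_+ \tag{14}$$

on which the coordinate sum is $m-1$ projects onto $\operatorname{conv}\{uu^{T}:u\in\{0,1\}^k\}$. Any polyhedron projecting onto this polytope needs $2^{\Omega(k)}$ inequalities [Ref. 21].

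For a linear model, taking $a=0$ and all $\beta\ge0$ shows that (14) equals $\eta(Y)+\mathbb R^n_+$. The number of variables of $Y$, plus $n$, is therefore $2^{\Omega(k)}$. Since $n=O(k^2)$, (c) follows. ∎

### RELATION TO OTHER PROBLEMS

The polytope of Theorem 1 serves equally for any objective $\sum\phi_j(x_j)$ minimized at an extreme point, such as a separable concave cost on a bounded $X$. Only the coefficients at the leaves change.

There is also a convenient test for the hypothesis. Each $M^i_t$ has at most $4t$ elements and at least $2^t$ hyperplanes. In the first two families these are spanned by one column from each pair. In the third they come from partitions of the nodes into two paths through all layers, and the fourth has $\binom{2t}{t-1}$. By Theorem 2, the matrices of a minor-closed class are therefore all $t$-free for some $t$ exactly when their number of hyperplanes is polynomially bounded.

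Our results concern conditions on the matroid alone, with $Q$ and the costs unrestricted. They do not replace theorems that restrict these data, such as the equal-charge theorem of [Ref. 1] for general matrices, or those of [Ref. 4, 5] with specially placed demands. The bound on $c$ obtained from Ramsey's theorem is very large, although the size of $Y$ depends only on $n$, the actual width and the actual number of hyperplanes. The true growth of $c$ with $t$ remains to be determined.
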